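# The Trade-off Between Queries and Mistakes for Efficient Self-Directed Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic *generic* self-directed learners, which receive a finite concept class $\mathcal C$ as a binary matrix with $N$ entries. Fix $k\ge2$, and suppose that $\mathcal C$ can be learned with $k$ mistakes and $q$ queries. We determine how many mistakes a polynomial-time learner needs if it is to ask nearly as few queries.

We give a polynomial-time algorithm that makes at most $(k^2+3k-2)/2$ mistakes and $O(kq\log|\mathcal C|)$ queries. Unless P = NP, no polynomial-time algorithm can guarantee one mistake fewer, even with $q\cdot2^{(\log N)^{1-\varepsilon}}$ queries, for any fixed $\varepsilon>0$. Under the Exponential Time Hypothesis, $q\cdot N^{o(1)}$ queries do not suffice either. More generally, for classes of at most $q^s$ concepts, where $2\le s\le k$, the threshold is exactly $sk-(s-1)(s-2)/2$ under the same assumptions.

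**Keywords:** self-directed learning, mistake bounds, query complexity, hardness of approximation

## 1. Introduction

In the mistake-bound model (Littlestone, 1988), a learner predicts the labels of instances one at a time and pays for each wrong prediction. In the *self-directed* variant (Goldman, Rivest, & Schapire, 1993; Goldman & Sloan, 1994), the learner also selects the instances. Ben-David & Eiron (1998) raised two separate issues about this variant.

- *Generic learning.* Can one efficient algorithm, given the matrix of a class, learn that class nearly optimally? They proposed a sequence of polynomial-time algorithms based on halving.
- *Query complexity.* How many instances must a learner query if it makes few mistakes? They proved that $k$ mistakes and $q$ queries suffice only if $|\mathcal C|\le\sum_{i\le k}\binom qi$. Yin (1995) independently found a similar formula, along with classes that nearly attain it.

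Their generic algorithms make no attempt to save queries. On a class of thresholds, the first of them asks $|\mathcal C|-1$ queries, although two mistakes and $O(\sqrt{|\mathcal C|})$ queries suffice. We ask how far generic algorithms can be improved in this respect.

Denote by $Q_k(\mathcal C)$ the least number of queries with which $\mathcal C$ can be learned making at most $k$ mistakes. Either resource is easy to control if the other is ignored. For fixed $k$, a learner making $k$ mistakes can be found in polynomial time whenever one exists, by the recursion of Ehrenfeucht & Haussler (1989). With no limit on mistakes, a greedy algorithm minimizes the number of queries up to a factor $O(\log|\mathcal C|)$ (Arkin et al., 1998), and this order is optimal unless P = NP (Laber & Nogueira, 2004).

Controlling both resources has a price, which we determine exactly. For $1\le s\le k$, let

$$F(k,s)=sk-\frac{(s-1)(s-2)}2,\qquad F(k)=F(k,k)=\frac{k^2+3k-2}2 .$$

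In Section 3 we present a generic algorithm, polynomial for each fixed $k$, that makes at most $F(k)$ mistakes and $O(k\,Q_k(\mathcal C)\log|\mathcal C|)$ queries. In Section 4 we prove our main result: for every $k\ge2$, unless P = NP, the bound $F(k)$ cannot be lowered even by one. This remains true if the number of queries may exceed $Q_k(\mathcal C)$ by a factor $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the size of the matrix. Thus, to compete in queries with learners that make 2, 3 or 4 mistakes, an efficient learner needs 4, 8 or 13 mistakes, respectively.

Both bounds have a finer form, in which the threshold for classes of at most $q^s$ concepts is $F(k,s)$. The parameter $s\approx\log|\mathcal C|/\log q$ is the lower bound on mistakes given by the trade-off formula. For $k$ much larger than $s$, it is also the factor by which efficiency multiplies the number of mistakes.

We know of no earlier approximation guarantee or hardness result for generic self-directed learning under both budgets. The closest hardness results concern the on-line mistake bound (Frances & Litman, 1998; Manurangsi & Rubinstein, 2017; Manurangsi, 2022) and the shortest consistent decision list (Hancock et al., 1996). In other models, mistakes have been traded against membership queries (Bshouty et al., 1993) and against oracle calls (Attias, Hanneke, & Ramaswami, 2025). Recent work on the self-directed model (Diakonikolas et al., 2023; Devulapalli & Hanneke, 2024) does not charge for queries.

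## 2. Preliminaries

### 2.1. Basic definitions

Let $\mathcal X$ be a finite set, let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, and put $N=|\mathcal C||\mathcal X|$. In each round a self-directed learner queries a point $x\in\mathcal X$, predicts its label, and receives the label given to $x$ by the target concept. Learning ends when only one concept is consistent with the answers. All learners in this paper are deterministic.

A *$(k,q)$-learner* for $\mathcal C$ makes at most $k$ mistakes and at most $q$ queries on every target in $\mathcal C$. The least $k$ for which such a learner exists, for some $q$, is $M_{\rm sd}(\mathcal C)$. For $k\ge M_{\rm sd}(\mathcal C)$, the least possible $q$ is $Q_k(\mathcal C)$. Classes with at most one concept have a $(0,0)$-learner. A query whose answer is already determined can be omitted at no cost, and we omit such queries without comment.

If $\mathcal C$ has a $(k,q)$-learner, then so does every subclass. The formula of Ben-David & Eiron (1998, Theorem 8) implies that

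$$|\mathcal C|\le(q+1)^k. \tag{1}$$

We write $[n]=\{1,\dots,n\}$. For a statement $P$, we write $[P]$ for its truth value.

### 2.2. Tests

A *test* is a set $L=\{c\in\mathcal C:c(x)=\beta\}$. To *apply* $L$ is to query $x$ and predict $1-\beta$. This causes a mistake exactly when the target belongs to $L$.

**Observation 1.** If $\mathcal G\subseteq\mathcal C$ has a $(j,q)$-learner and $j\ge1$, then there are tests $L_1,\dots,L_p$, with $p\le q$, such that:

1. At most one concept of $\mathcal G$ lies outside $L_1\cup\dots\cup L_p$.
2. Each set $(\mathcal G\cap L_i)\setminus(L_1\cup\dots\cup L_{i-1})$ has a $(j-1,q)$-learner.

These are the tests that the learner applies for as long as all its predictions are correct.

The next lemma is the recursion of Ehrenfeucht & Haussler (1989), stated for our setting.

**Lemma 1.** *If $\mathcal V\subseteq\mathcal C$ and $M_{\rm sd}(\mathcal V)\le k$, then a $(k,|\mathcal V|)$-learner for $\mathcal V$ can be constructed in time $N^{O(k+1)}$.*

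**Proof:** With budget $0$, succeed if and only if $|\mathcal V|\le1$. With budget $j\ge1$, repeat the following while $|\mathcal V|>1$. Find a test $L$ such that $\mathcal V\cap L$ is nonempty and the recursion succeeds on it with budget $j-1$, and fail if there is none. Apply $L$. On a mistake use the recursive strategy, and otherwise replace $\mathcal V$ by $\mathcal V\setminus L$.

If $M_{\rm sd}(\mathcal V)\le j$, then by induction the first test of an optimal learner for the current subclass always qualifies. Each query that is not omitted eliminates a concept. Each call makes $O(N)$ recursive calls. □

## 3. A generic algorithm with few queries

**Theorem 1.** *Let $1\le s\le k$. Suppose that $\mathcal C$ has a $(k,q)$-learner and $2\le|\mathcal C|\le(q+1)^s$. Given $\mathcal C$, $k$ and $q$, one can construct in time $N^{O(k)}$ a learner that makes at most $F(k,s)$ mistakes and $O(kq\log|\mathcal C|)$ queries.*

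The learner works in phases $\ell=s,s-1,\dots,2$. Fix a phase $\ell$ and put

$$\theta=(q+1)^{\ell-1},\qquad J=k-\ell+1,\qquad K=\lceil Jq\ln(2q+2)\rceil .$$

The phase starts with at most $2(q+1)\theta$ consistent concepts and ends with at most $2\theta$. Call a test $L$ *light* on $\mathcal V$ if $|\mathcal V\cap L|\le\theta$, and *heavy* otherwise.

Only a few heavy tests can be applied without a mistake, so we can afford every useful one. Light tests are selected by the greedy rule for set cover. The following procedure either returns a strategy or fails.

**Algorithm 1.** $\mathrm{Shrink}(\mathcal V,j)$, for $|\mathcal V|\le2(q+1)\theta$ and $0\le j\le J$.

1. If $j\ge1$, repeat the following as long as there is a test $L$, heavy on $\mathcal V$, for which $\mathrm{Shrink}(\mathcal V\cap L,j-1)$ succeeds. Apply $L$. On a mistake, finish with the strategy returned by that call. Otherwise set $\mathcal V\leftarrow\mathcal V\setminus L$.
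2. While $|\mathcal V|>2\theta$, apply a light test $L$ that maximizes $|\mathcal V\cap L|$. On a mistake, stop. Otherwise set $\mathcal V\leftarrow\mathcal V\setminus L$. Fail if there is no light test, or if $K$ iterations do not suffice.

A returned strategy makes at most $j+1$ mistakes and leaves at most $2\theta$ consistent concepts. It makes at most $2(q+1)+j+K$ queries, since each heavy test applied without a mistake eliminates more than $\theta$ concepts.

**Lemma 2.** *Suppose that $\mathcal V$ is contained in the union of a class $\mathcal G$ that has an $(\ell-1+j,q)$-learner and at most $(J-j)q$ tests that are light on $\mathcal V$. Then $\mathrm{Shrink}(\mathcal V,j)$ succeeds.*

**Proof:** A test that is light on a set is light on all its subsets.

We first show that Step 2 succeeds whenever all but at most $\theta$ concepts of $\mathcal V$ are covered by at most $Jq$ light tests. In that case each iteration removes at least $(|\mathcal V|-\theta)/(Jq)$ concepts. After $K$ iterations we therefore have

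$$|\mathcal V|-\theta\le2(q+1)\theta\, e^{-K/(Jq)}\le\theta .$$

We now use induction on $j$. If $j=0$, then $|\mathcal G|\le\theta$ by (1), and we are done.

Let $j\ge1$, let $\mathcal V'$ be the set remaining after Step 1, and let $L_1,\dots,L_p$ be the tests of Observation 1 for $\mathcal G$. We claim that all of them are light on $\mathcal V'$. Otherwise, let $L_i$ be the first heavy one. The set $\mathcal V'\cap L_i$ is covered by:

- the class $(\mathcal G\cap L_i)\setminus(L_1\cup\dots\cup L_{i-1})$, which has an $(\ell-2+j,q)$-learner;
- the light tests $L_1,\dots,L_{i-1}$;
- the light tests in the hypothesis.

There are at most $(J-j+1)q$ tests here. By induction $\mathrm{Shrink}(\mathcal V'\cap L_i,j-1)$ succeeds, which contradicts the termination of Step 1.

Thus all but at most one concept of $\mathcal V'$ are covered by at most $(J-j+1)q\le Jq$ light tests, and Step 2 succeeds. □

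**Proof of Theorem 1:** Since $F(k,s)$ increases with $s$ in the given range, we may take the least $s$ with $|\mathcal C|\le(q+1)^s$. In phase $\ell$, run $\mathrm{Shrink}(\mathcal V,J)$ on the set $\mathcal V$ of consistent concepts. It succeeds by Lemma 2 with $\mathcal G=\mathcal V$, because $\ell-1+J=k$. After all phases at most $2(q+1)$ concepts remain, and we finish by Lemma 1.

The number of mistakes is at most

$$k+\sum_{\ell=2}^s(k-\ell+2)=F(k,s).$$

Each phase uses $O(kq\log(q+1))$ queries, and $(s-1)\log(q+1)<\log|\mathcal C|$. This gives the query bound.

Each call to Shrink makes $O(N)$ recursive calls, and the recursion has depth at most $k$. At most $|\mathcal C|$ different sets $\mathcal V$ can occur at the start of a phase. Hence the whole learner is constructed in time $N^{O(k)}$. □

## 4. A matching lower bound

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

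**Theorem 2.** *Fix $2\le s\le k$ and a function $R\ge1$. Consider the problem of distinguishing the following cases, given $\mathcal C$ and $q$ with $|\mathcal C|\le q^s$:*

1. *$\mathcal C$ has a $(k,q)$-learner.*
2. *Every learner for $\mathcal C$ that uses at most $q\,R(N)$ queries makes at least $F(k,s)$ mistakes on some target.*

*For every $0<\varepsilon<1$, this problem is NP-hard when $R(N)=2^{(\log N)^{1-\varepsilon}}$. Under ETH, it has no polynomial-time algorithm for any $R(N)=N^{o(1)}$.*

We reduce from a gap version of Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001).

**Definition 1.** A *clause system* consists of finite sets of *inputs*, *features*, *rules* and *clauses*, together with positive integers $\kappa$ and $t$. The set of clauses is denoted by $U$. Each input *covers* a given set of features. Each rule belongs to exactly one clause and has a given set of features.

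A set $D$ of inputs covers a feature if one of its members does. It *satisfies* a clause $u$ if it covers all the features of some rule of $u$.

- The system is *positive* if some set of at most $\kappa$ inputs satisfies all clauses.
- The system is *negative* if every set of at most $t$ inputs satisfies at most $|U|/5$ clauses.

The *size* of the system is the sum of $\kappa$, $t$ and the cardinalities of the four sets.

**Lemma 3.** *Fix $2\le s\le k$. From a clause system one can compute, in time polynomial in its size, a class $\mathcal C$ and an integer $q$ with $|\mathcal C|\le q^s$, such that:*

1. *If the system is positive, then $\mathcal C$ has a $(k,q)$-learner.*
2. *If the system is negative, then every learner for $\mathcal C$ that uses at most $qt/(35k\kappa)$ queries makes at least $F(k,s)$ mistakes on some target.*

Sections 4.1–4.3 prove this lemma. Throughout them we write $F=F(k,s)$.

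The class has $s$ levels. Each level has a *lock*, which costs many mistakes to open, and behind the lock are points that identify the target. Except at the last level, a *guard* can make these points useless. A learner that knows a small satisfying set can find a level whose guard is harmless, and so opens only one lock. In a negative system, the adversary makes the learner open every lock, and forces two further mistakes between consecutive levels.

### 4.1. The concept class

A *guard* $g$ consists of a clause $u$ and a list of at most $F$ *entries* $(r,\gamma,f,\delta)$. In each entry, $r$ is a rule of $u$, $f$ is a feature of $r$, and $\gamma,\delta$ are bits. Repetitions are allowed.

For an input $v$, let $g(v)$ be the bit $\delta$ of the first entry whose feature is covered by $v$. If there is no such entry, let $g(v)=\bot$. For a rule $r$ and a statement $P$, let

$$g\langle r,P\rangle=\begin{cases}0&\text{if $r$ is not a rule of $u$,}\\ \gamma&\text{if $r$ occurs in the list and its first entry is $(r,\gamma,f,\delta)$,}\\ [P]&\text{otherwise.}\end{cases}$$

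Put $E=2k(t+1)|U|$ and $\lambda_j=k-s+j$. A concept is an arbitrary choice of the following coordinates.

- For $1\le j<s$: an *address* $a_j=(z_j,e_j)$ in $A=[B]\times[E]$, a *ticket* $h_j\in[t+1]$, and two guards $g_j,g'_j$. The clauses of these guards are denoted by $u_j,u'_j$.
- For $0\le j<s$: the bits $b_{j,1},\dots,b_{j,\lambda_j}$, which form *lock* $j$, and a *selector* $\iota_j\in\{0,\dots,\lambda_j\}\times\{0,1\}$. We also put $b_{j,0}=0$.
- One *spare bit*.

Here $B$ is the number of joint values of all coordinates other than $z_1,\dots,z_{s-1}$. We encode that joint value as $z_s\in[B]$. A concept is therefore determined by $(z_1,\dots,z_s)\in[B]^s$.

Write $T_j(a,h)=[a_j=a]\wedge[h_j=h]$. By convention, $T_0(a,h)=1$ and $g_s\langle r,P\rangle=[P]$. We specify each point of the domain by its label, as a function of the concept.

| Type | Label | Range |
|---|---|---|
| 1 | $b_{j,i}$ | $0\le j<s,\ 1\le i\le\lambda_j$ |
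| 2 | $[a_j=a]\wedge[g_j(v)=\delta]$ | $1\le j<s$ |
| 3 | $[a_j=a]\wedge[g'_j(v)=\delta]\wedge[b_{j,j}=\beta]$ | $1\le j<s$ |
| 4 | $T_j(a,h)\wedge[z_m=y]\wedge[b_{j,m}=\beta]$ | $1\le m<j<s$ |
| 5 | $T_j(a,h)\wedge g'_j\langle r,z_m=y\rangle$ | $1\le j<s,\ m\in[s]$ |
| 6 | $b_{j,i}\oplus\big(T_j(a,h)\wedge[\iota_j=(i,\eta)]\wedge g_{j+1}\langle r,z_m=y\rangle\big)$ | $0\le j<s,\ 0\le i\le\lambda_j,\ m\in[s]$ |

There is one point for every choice of the remaining parameters: $a\in A$, $h\in[t+1]$, $y\in[B]$, an input $v$, a rule $r$, and bits $\beta,\delta,\eta$. We call $j$ the *level* of the point. The expression in large parentheses in type 6 is the *payload*.

The points of type 1 determine the lock bits. The points of type 6 at level $s-1$ then determine every $z_m$. Hence different coordinates give different concepts, and $|\mathcal C|=B^s$.

Set $q=7k\kappa|A|$, so that $|\mathcal C|\le q^s$. For fixed $k$ the lists have bounded length, and the matrix can be computed in polynomial time.

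### 4.2. Positive systems

Let $W$ be a set of at most $\kappa$ inputs that satisfies every clause. For each clause $u$, choose a rule $r_u$ of $u$ whose features are all covered by $W$.

Call a guard $g$ *clear* if $g(v)=\bot$ for all $v\in W$. The list of a clear guard contains none of the rules $r_u$. Therefore

$$g\langle r_u,P\rangle=[u\text{ is the clause of }g]\wedge[P]. \tag{2}$$

The learner begins with a search. For $j=s-1,\dots,1$, it queries all level-$j$ points of type 3 with $v\in W$, and then all level-$j$ points of type 2 with $v\in W$. It always predicts 0, and it ends the search at the first mistake. If all these type-3 points of level $j$ are labeled 0, then $g'_j$ is clear. The same holds for type 2 and $g_j$.

The rest of the work is done mostly by *scans*. A scan queries a family of points, exactly one of which differs from its predicted label, and stops at that point. It costs one mistake.

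*Case 1: the search ends with a mistake of type 2 at level $j$.* The learner knows $a_j$, and $g'_j$ is clear. For each $m\ne j$, it scans the level-$j$ points of type 5 with $a=a_j$, over all $h$, $r_u$ and $y$, predicting 0. By (2), the scan reveals $z_m$. The total number of mistakes is $1+(s-1)\le k$.

*Case 2: the search ends with a mistake of type 3 at level $j$.* The learner knows $a_j$ and $b_{j,j}$. If $j<s-1$, then $g_{j+1}$ is clear. Using points of level $j$ with $a=a_j$, the learner proceeds as follows.

1. For each $m<j$, it scans type 4 over all $h,y,\beta$, predicting 0. This reveals $z_m$ and $b_{j,m}$.
2. It queries the remaining $k-s$ bits of lock $j$.
3. For each $m>j$, it scans type 6 over all $h,i,\eta,r_u,y$, predicting the known bit $b_{j,i}$. By (2), this reveals $z_m$. (When $j=s-1$, it uses a single arbitrary rule.)

The total number of mistakes is at most $1+(j-1)+(k-s)+(s-j)=k$.

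*Case 3: the search makes no mistake.* Then $g_1$ is clear. The learner performs steps 2 and 3 with $j=0$, making at most $(k-s)+s=k$ mistakes.

The search uses at most $6(s-1)\kappa|A|$ queries. It is followed by at most $k$ scans or single queries. Since $\lambda_j+1\le k$, a scan uses at most $2k(t+1)|U|B=|A|$ queries. The total is at most $q$, which proves part 1 of Lemma 3.

### 4.3. Negative systems

Consider a negative system, and a learner that makes at most

$$qt/(35k\kappa)=t|A|/5$$

queries on every target. We describe an adversary that plays until the learner has made $F-1$ mistakes, while keeping at least two concepts consistent. Consistency is checked in Claim 2. By induction on the rounds, each query is thus one that the learner makes on some target, so the query bound applies throughout.

**The state.** Coordinates start out *free* and are gradually *fixed*. The lists of the guards start out empty and grow by appending entries. While $a_j$ is free, the components $f,\delta$ of entries of $g_j$ are left blank.

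For each $1\le j<s$ and $a\in A$, the adversary keeps two sets of inputs, $D_j(a)$ and $D'_j(a)$, and a set of tickets $H_j(a)$. They are initially empty, and they record the following promise:

> If $a_j=a$, then $g_j(v)=\bot$ for all $v\in D_j(a)$, $\ g'_j(v)=\bot$ for all $v\in D'_j(a)$, and $h_j\notin H_j(a)$.

Each round adds at most one element to one of these sets. Once $a_j$ is fixed, we call $D_j(a_j)$ the *record* of $g_j$, and $D'_j(a_j)$ the record of $g'_j$.

At level $j$ we use the following terms.

- A clause $u$ is *usable* if, for at least half of the addresses $a$, the set $D_j(a)$ does not satisfy $u$.
- An address $a$ is *quiet* if $|D'_j(a)|+|H_j(a)|\le t$.
- When $u_j$ is fixed, an address $a$ is *available* if it is quiet and $D_j(a)$ does not satisfy $u_j$.

The sets only grow. Hence an unusable clause never becomes usable, and an address that is not quiet never becomes quiet.

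**Events.** There are three kinds of *events*.

- **(E1)** A lock bit $b_{j,i}$ is fixed. If it was the last free bit of lock $j$, the adversary also fixes $\iota_j=(i,\eta)$. It chooses $\eta$ so that $\iota_j$ differs from the selector named in the current query, if there is one. (If $\lambda_j=0$, then $\iota_j=(0,0)$ from the start.)
- **(E2)** The clause $u_j$ is fixed to a usable clause.
- **(E3)** The address $a_j$ is fixed to an available address $a$. The adversary also fixes $h_j\notin H_j(a)$ and a clause $u'_j$ not satisfied by $D'_j(a)$. Both exist because $a$ is quiet and the system is negative. It fills each blank feature of $g_j$ with a feature of that entry's rule that is not covered by $D_j(a)$. Such a feature exists because $D_j(a)$ does not satisfy $u_j$.

The number of possible events is

$$\sum_{j=0}^{s-1}\lambda_j+2(s-1)=F-1. \tag{3}$$

Once $a_j$ is fixed, the adversary maintains the following invariant for both guards of level $j$:

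> $(\ast)$ The record of the guard does not satisfy its clause, and covers no feature in its list.

Event (E3) establishes $(\ast)$, since the list of $g'_j$ is still empty at that time.

**Two subroutines.** *Bit* is used when the queried label has been reduced to a constant, a lock bit, or the negation of a lock bit. If a free bit is involved, the adversary fixes it so that the prediction is wrong. Otherwise it gives the determined answer.

*Rule*$(g,r)$ is used when the clause of $g$ is fixed and the label has been reduced to $g\langle r,P\rangle$ or its negation. If $r$ does not belong to that clause, or already occurs in the list, the answer is determined. Otherwise the adversary appends an entry $(r,\gamma,f,0)$, choosing $\gamma$ so that the prediction is wrong. Here $f$ is a feature of $r$ not covered by the record, which exists by $(\ast)$. If the address of the guard is still free, the last two components are left blank instead.

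**The strategy.** Suppose that a point of level $j$ is queried.

*Type 1.* Use Bit.

*Type 2, with $a_j$ free.* Suppose that $u_j$ is fixed, that $a$ is available, and that $D_j(a)\cup\{v\}$ satisfies $u_j$. Then some rule $r$ of $u_j$ has a feature $f$ covered by $v$ but not by $D_j(a)$. Perform (E3) with $a$, and append to $g_j$ an entry with rule $r$, bit $\gamma=0$ and feature $f$. Give all entries of $g_j$ the same last component, chosen so that the prediction is wrong.

In every other case, add $v$ to $D_j(a)$ and answer 0.

*Type 3, with $a_j$ free.* Add $v$ to $D'_j(a)$ and answer 0.

*Types 2 and 3, with $a_j$ fixed.* Let $g$ be the guard in the query, $u$ its clause and $D$ its record. Use the first case that applies.

1. If $a\ne a_j$, or if the type is 3 and $b_{j,j}$ is fixed to $1-\beta$, answer 0.
2. If $v$ covers a feature in the list, then $g(v)$ is determined. Use Bit.
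3. If $D\cup\{v\}$ does not satisfy $u$, add $v$ to $D$ and answer 0.
4. Otherwise some rule $r$ of $u$ has a feature $f$ covered by $v$ but not by $D$. If the prediction is 1, append $(r,0,f,1-\delta)$ and answer 0. If the prediction is 0, append $(r,0,f,\delta)$ and answer 1; for type 3, also fix $b_{j,j}=\beta$ if it is free.

*Types 4 and 5.* If $a_j$ is free, add $h$ to $H_j(a)$ and answer 0. If $a_j$ is fixed and $T_j(a,h)=0$, answer 0. Otherwise use Bit for type 4, and Rule$(g'_j,r)$ for type 5. For type 4 the value $z_m$ is already fixed, as noted below.

*Type 6.* Use the first case that applies.

1. If $\iota_j$ is free or differs from $(i,\eta)$, declare the payload to be 0 and use Bit. In the remaining cases all of lock $j$ is fixed, so only the payload has to be determined.
2. If $j\ge1$ and $a_j$ is free, add $h$ to $H_j(a)$ and declare the payload to be 0.
3. If $T_j(a,h)=0$, the payload is 0. In the remaining cases $j<s-1$, as noted below.
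4. If $u_{j+1}$ is free and the clause of $r$ is not usable at level $j+1$, declare the payload to be 0.
5. If $u_{j+1}$ is free, fix it to the clause of $r$. Whether or not it was free, use Rule$(g_{j+1},r)$.

**The strategy is well defined.** Each case preserves $(\ast)$. Each round contains at most one event and appends at most one entry, and it does either only if the prediction is wrong. For (E2), this holds because the list of the guard is empty when its clause is fixed, so Rule forces a mistake. In particular, no list exceeds length $F$.

The address $a_j$ is fixed only after $u_j$. The clause $u_j$ is fixed only after all of lock $j-1$ and, if $j>1$, after $a_{j-1}$. Hence the addresses are fixed in increasing order, as needed for type 4.

For the same reason, a type-6 query with $j=s-1$ can pass cases 1–3 only after every event has occurred. By (3), the learner would then have made $F-1$ mistakes, and this part of the game would be over.

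**Claim 1.** *While $u_j$ is free, some clause is usable at level $j$. If $u_j$ has been fixed by (E2) and $a_j$ is free, some address is available at level $j$.*

**Proof:** The total size of the adversary's sets is at most $t|A|/5$. Therefore at most $|A|/5$ addresses have $|D_j(a)|>t$, and at most $|A|/5$ addresses are not quiet.

Since the system is negative, $D_j(a)$ satisfies $u$ for at most a $1/5+1/5$ fraction of the pairs $(a,u)$. By averaging, some clause is usable.

When $u_j$ is fixed, $D_j(a)$ fails to satisfy it for at least half of the addresses. While $a_j$ stays free, the strategy for type 2 allows this to change only at addresses that are not quiet. So at least $(1/2-1/5)|A|$ addresses are available. □

**Claim 2.** *Initially, and after every round, at least two concepts are consistent with all the answers.*

**Proof:** Complete the state as follows. Fix the free lock bits arbitrarily by (E1). At each level, perform (E2) and (E3) if they have not yet occurred, which is possible by Claim 1. Set any blank bits in the lists to 0, and append nothing further. This determines every coordinate except the spare bit.

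An answer computed from fixed coordinates and from first matching entries remains correct, since entries are only ever appended. Every other answer relied on one of four assertions.

1. *An input was added to $D_j(a)$ or $D'_j(a)$.* If $a_j\ne a$, the label is 0. If $a_j=a$, then $(\ast)$ shows that the guard takes the value $\bot$ on this input, and the label is again 0.
2. *A ticket $h$ was added to $H_j(a)$.* This happened while $a_j$ was free, so (E3) ensures that $T_j(a,h)=0$.
3. *A payload naming $(i,\eta)$ was declared 0 while $\iota_j$ was free.* Let $b_{j,i^*}$ be the last bit of lock $j$ to be fixed. If $i\ne i^*$, then $\iota_j\ne(i,\eta)$. If $i=i^*$, then this very query fixed the bit, and (E1) chose $\iota_j\ne(i,\eta)$.
4. *A payload was declared 0 because the clause of $r$ was unusable.* That clause stayed unusable, so it is not $u_{j+1}$. Hence $g_{j+1}\langle r,P\rangle=0$.

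The spare bit affects labels only through the statement $P$ in expressions $g\langle r,P\rangle$, and no answer depended on such a statement. Both values of the spare bit therefore give consistent concepts. □

By Claim 2, the learner cannot finish before it has made $F-1$ mistakes. At that moment at least two concepts are still consistent, so it must later query a point on which the consistent concepts disagree. At the first such query the adversary contradicts the prediction. This is mistake number $F$, and the proof of Lemma 3 is complete. □

### 4.4. Hard clause systems

It remains to produce hard clause systems with a large ratio $t/\kappa$. Both constructions below follow known ideas. The first is the reduction from probabilistically checkable proofs used by Dinur & Safra (2004). The second is the hashing argument of Marx (2013); see Guruswami et al. (2026) and Guruswami & Ren (2026) for recent developments. We include proofs because we need most clauses to be unsatisfied in the negative case.

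We use the following theorem of Dinur et al. (2011), restated in Dinur, Harsha, & Kindler (2015, Theorem 1.5).

**Theorem 3 (Dinur et al., 2011).** *For every $0<\varepsilon<1$ there are a constant $d$ and a polynomial-time reduction with the following properties. It maps a Boolean formula of length $n$ to a list of constraints, each on at most $d$ variables over an alphabet of polynomial size. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise every assignment satisfies at most a fraction $\mu=2^{-(\log n)^{1-\varepsilon}}$ of them.*

**Lemma 4.** *For every $0<\varepsilon<1$, formulas of length $n$ can be mapped in polynomial time to clause systems with $t/\kappa=2^{\Omega((\log n)^{1-\varepsilon})}$. Satisfiable formulas give positive systems, and unsatisfiable formulas give negative ones.*

**Proof:** Apply Theorem 3, and let $\deg(x)$ be the number of constraints containing the variable $x$. Both the inputs and the features are the triples $(x,\alpha,i)$, where $\alpha$ is a letter and $i\in[\deg(x)]$. Each input covers only itself.

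The clauses are the constraints. A constraint has one rule for each assignment $(\alpha_x)$ to its variables that satisfies it. The features of this rule are all triples $(x,\alpha_x,i)$ with $x$ in the constraint. Assuming that $n$ is large, put

$$\kappa=\sum_x\deg(x)\le d|U|,\qquad G=\left\lfloor\frac{(10\mu)^{-1/d}}{10d}\right\rfloor,\qquad t=G\kappa .$$

A satisfying assignment gives $\kappa$ inputs that satisfy every clause.

Conversely, suppose that a set $D$ of at most $t$ inputs satisfies more than a fifth of the clauses. Let $\Lambda_x$ be the set of letters $\alpha$ such that $(x,\alpha,i)\in D$ for all $i$. Then

$$\sum_{u\in U}\sum_{x\in u}|\Lambda_x|=\sum_x\deg(x)|\Lambda_x|\le dG|U| .$$

Hence more than a tenth of the clauses are both satisfied by $D$ and have $\sum_{x\in u}|\Lambda_x|\le10dG$. Give each variable $x$ with $\Lambda_x\ne\emptyset$ an independent uniform value from $\Lambda_x$. Each of these constraints then holds with probability at least $(10dG)^{-d}\ge10\mu$. Some assignment therefore satisfies more than a $\mu$ fraction of the constraints, so the formula is satisfiable. □

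**Lemma 5.** *Fix $d\ge2$. A graph on $n$ vertices can be mapped to a clause system of size $O_d(n^3)$, with $\kappa=\binom d2$ and $t=\lfloor n^{1/(2d)}\rfloor$. The system is positive if the graph has a $d$-clique, and negative otherwise. The running time is polynomial, with an exponent independent of $d$.*

**Proof:** Put $\rho=10t^2$. Take a family of $O(n^2)$ maps $\varphi$ from the vertices to $[\rho]$, such that any two vertices collide under at most a $1/\rho$ fraction of the maps (Carter & Wegman, 1979). These maps are the clauses.

The inputs are the tuples $(i,i',x,y)$, where $1\le i<i'\le d$ and $x,y$ are adjacent vertices. The features are the tuples $(\varphi,i,i',\alpha,\alpha')$ with $\alpha,\alpha'\in[\rho]$. The input $(i,i',x,y)$ covers $(\varphi,i,i',\varphi(x),\varphi(y))$ for every $\varphi$.

The clause $\varphi$ has a rule for each $(\alpha_1,\dots,\alpha_d)\in[\rho]^d$, with features $(\varphi,i,i',\alpha_i,\alpha_{i'})$ for all $i<i'$. Since $\rho^d\le10^dn$, the size is as stated.

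A $d$-clique gives $\kappa$ inputs that satisfy every clause. Conversely, a set $D$ of at most $t$ inputs mentions at most $2t$ vertices. The fraction of maps that are not injective on these vertices is at most $\binom{2t}2/\rho\le1/5$. If $D$ covers a rule of a map that is injective on them, then the mentioned vertices with images $\alpha_1,\dots,\alpha_d$ form a $d$-clique. □

**Proof of Theorem 2:** Apply Lemma 4 with $\varepsilon/2$, and then Lemma 3. The resulting $N$ is polynomial in $n$, so $t/(35k\kappa)\ge2^{(\log N)^{1-\varepsilon}}$ for large $n$. This proves NP-hardness.

Now suppose that the problem has a polynomial-time algorithm for some $R(N)=N^{o(1)}$. Apply Lemmas 5 and 3. For every fixed $d$ we have $t/(35k\kappa)\ge R(N)$ once $n$ is large. Thus $d$-Clique can be solved in time $O_d(n^c)$, with $c$ independent of $d$.

Three-colorability of a graph on $\nu$ vertices reduces to $d$-Clique on at most $d\cdot3^{\lceil\nu/d\rceil}$ vertices: split the vertices into $d$ groups, and join compatible proper colorings of different groups. So three-colorability could be decided in time $O(2^{\zeta\nu})$ for every $\zeta>0$. This contradicts ETH (Impagliazzo, Paturi, & Zane, 2001). □

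**Corollary 4.** *Fix $k\ge2$, and consider classes with $M_{\rm sd}(\mathcal C)\le k$.*

1. *Some polynomial-time generic learner makes at most $(k^2+3k-2)/2$ mistakes and $O(k\,Q_k(\mathcal C)\log|\mathcal C|)$ queries on every such class.*
2. *Unless P = NP, no polynomial-time generic learner makes fewer than $(k^2+3k-2)/2$ mistakes and at most $Q_k(\mathcal C)\cdot2^{(\log N)^{1-\varepsilon}}$ queries on every such class, for any fixed $\varepsilon>0$. Under ETH, the same holds with $Q_k(\mathcal C)\cdot N^{o(1)}$ queries.*

**Proof:** For part 1, try the construction of Theorem 1 for $q=1,2,\dots,|\mathcal X|$, skipping values that violate (1). Use the first value for which no call fails. This value is at most $Q_k(\mathcal C)$, and the bounds on mistakes and queries hold whenever the construction succeeds.

For part 2, take the classes from the proof of Theorem 2 with $s=k$. Simulate the supposed learner on every target, within its time bound. Accept if every run identifies the target with fewer than $F(k)$ mistakes and at most $qt/(35k\kappa)$ queries. For large $n$, this accepts the positive systems and rejects the negative ones. □

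## 5. Conclusions and open problems

For explicitly given classes and fixed $k$, a mistake bound of $k$ can be met efficiently whenever it can be met at all. The number of queries can also be efficiently approximated. We have shown that, unless P = NP, a deterministic polynomial-time learner that nearly matches the queries of the best $k$-mistake learner needs exactly $(k^2+3k-2)/2$ mistakes in the worst case.

Our lower bound allows a subpolynomial loss in the number of queries. A large polynomial loss does help, since Theorem 1 can be applied with a larger $q$ and hence a smaller $s$.

**Open Problem 1.** *For fixed $k$ and $\alpha>1$, how many mistakes does a polynomial-time generic learner need if it may ask $Q_k(\mathcal C)^\alpha$ queries?*

The adversary of Section 4.3 chooses the target in response to the learner's moves, so it gives no bound on expected mistakes against a target fixed in advance.

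**Open Problem 2.** *Is there a randomized generic learner, polynomial for each fixed $k$, that makes $O(k)$ expected mistakes and $Q_k(\mathcal C)\cdot\mathrm{polylog}(N)$ queries on every fixed target?*
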